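# The critical sparsity level of the mini-batch SIHT algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Damadi and Shen study the mini-batch Stochastic Iterative Hard Thresholding (SIHT) algorithm with a fixed batch size and without restricted strong convexity. For least squares with $N$ samples, $n$ unknowns and sparsity level $s$, their data-dependent constant is finite only if $s\ge N$. Their bound then puts more than half of the samples in every batch. We determine how far this requirement can be relaxed.

If $2s\ge n+N$, every batch size works, including one: for almost all data, all small step sizes and all starting points, SIHT converges linearly to an exact solution. If $2s\le n+N-2$ and $N\ge 2\lceil\log_2 n\rceil+1$, there is an open set of data on which single-sample SIHT never improves on a suitable starting point, and its function values have no limit with probability one. Thus SIHT can be guaranteed to remove half of the $n-N$ redundant weights and no more, whereas the full gradient can remove all of them. Larger batches help little. For every batch size other than $N/2$ and $N$, the linear rate requires $s\ge n/4-\sqrt{nN/2}$.

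## 1 Introduction

This paper is about the sparse least squares problem

$$
(\mathrm P):\qquad \min_{x\in C_s}\ f(x):=\frac1N\sum_{i=1}^N f^{(i)}(x),\qquad f^{(i)}(x):=\tfrac12\,(y_i-V_{i\bullet}x)^2,
$$

where $V\in\mathbb R^{N\times n}$, $y\in\mathbb R^N$ and $C_s=\{x\in\mathbb R^n:\|x\|_0\le s\}$. Throughout, $2\le N\le s<n$. For almost all data, every support of size $s$ then carries a solution of $Vx=y$. This is the simplest model of pruning an overparameterized predictor while it is being trained.

The Iterative Hard Thresholding (IHT) algorithm alternates a gradient step with a projection onto $C_s$ [3]. The mini-batch SIHT algorithm, Algorithm 1, takes the gradient of $b$ random samples instead. Damadi and Shen [5] state that its function values form a supermartingale, and converge with probability one, once $b$ exceeds a bound determined by a growth constant. Their Claim 2 evaluates this constant for linear models, and the value is finite only in the regime $s\ge N$. In that regime their bound always exceeds $N/2$ (Remark 1).

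We ask whether small batches really fail there. The answer depends on the fraction of the redundant coordinates that the algorithm keeps. A batch chooses both the step and the new support, so the coordinates it brings into the support may all enter with the wrong sign. We show that this can go on forever when fewer than half of the redundant coordinates are kept, and that it cannot when at least half are kept.

### Summary of Contributions

- For $2s\ge n+N$ and every batch size, we prove a descent property over a bounded number of steps (Theorem 1). It gives a global linear rate and convergence of the iterates with probability one (Theorem 2). No growth, isometry or conditioning bound is assumed.
- For $b=1$ and $2s\le n+N-2$, we construct open sets of data on which SIHT fails forever. Logarithmically many samples suffice (Theorem 3).
- The same failure occurs for every $b<N/2$ when $n$ is large enough. For $b\le N/8$ it already occurs at a density of order $1/\log(2b)$ (Theorem 3).
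- For every $b\notin\{N/2,N\}$, SIHT can stall for an exponentially long time at a constant density. For $b=N-1$ this happens up to the same threshold as for $b=1$ (Theorem 4).

**Algorithm 1 (mini-batch SIHT).** The input is $x^0\in C_s$, a step size $\gamma>0$ and a batch size $b\in\{1,\dots,N\}$. Set $X^0=x^0$. For $k=0,1,\dots$:

1. Draw a uniformly random $b$-element set $B^k\subseteq\{1,\dots,N\}$, independently of the past.
2. Take $X^{k+1}\in H_s\big(X^k-\frac\gamma b\sum_{i\in B^k}\nabla f^{(i)}(X^k)\big)$.

## 2 Related work

The StoIHT algorithm [12], its variance-reduced version [13] and the versions with growing batches [6, 14] are analyzed under restricted strong convexity on supports larger than $s$. That property cannot hold for Problem (P), because any $N+1$ columns of $V$ are dependent. The Kaczmarz methods with periodic thresholding in [10] converge linearly for random matrices with many more rows than $s$. The probabilistic IHT algorithm [1] has a convergence theory for nonconvex objectives, but it adds an acceptance test based on estimated function values. The analysis in [5] is the closest to ours, since it treats the unmodified algorithm with a fixed batch and no restricted strong convexity. We do not use its theorems.

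The closest counterexamples are those of Beznosikov, Horváth, Richtárik and Safaryan [2, Section 5.2]. They show that distributed gradient descent with Top-$k$ compressed gradients can diverge in dimension $d$ when $k<\lceil d/2\rceil$, using $\binom dk$ workers. The sign pattern behind our examples is theirs: a minority of large entries opposes the average. Their iterates are dense, and each gradient is thresholded separately. In SIHT the accumulated iterate is thresholded, so a counterexample must withstand every history of batches and a convergence proof must handle every such history. We know of no earlier result giving convergence of SIHT above a density threshold.

We also use some classical techniques. Drift over a state-dependent number of steps is a standard tool for Markov chains [11], and the exponential exit estimate follows Hajek [8]. The constructions in Lemma 5 borrow from weighted majority games [9], the Calderón–Zygmund stopping argument [4], and the covering example of Erdős [7].

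## 3 Definitions

We write $[n]=\{1,\dots,n\}$. Unmarked norms are Euclidean or spectral, and inequalities between vectors are entrywise. The vector $v_S$ is $v$ with its entries outside $S$ set to zero, and $v|_S$ is its restriction to $S$. A *batch* is a $b$-element subset of $[N]$. With the residual $r(x)=y-Vx$, a step of Algorithm 1 is

$$x^+\in H_s\big(x+\tfrac\gamma b V^\top r(x)_B\big).$$

**Definition 1 (The HT operator).** $H_s(v)$ is the set of nearest $s$-sparse vectors to $v$. Its elements keep $s$ entries of largest magnitude and set the others to zero. Algorithm 1 breaks ties by an arbitrary fixed rule.

The operator $H_s$ is positively homogeneous, commutes with sign changes and has a closed graph. If $x$ is $s$-sparse and $x^+\in H_s(x+v)$, then $\|x^+-x-v\|\le\|v\|$. Hence

$$\|x^+-x\|\le2\|v\|.\tag{1}$$

**Definition 2 (Gradient rate).** SIHT *converges at the gradient rate* on $(V,y)$ if there are $\alpha,\gamma_0>0$ such that

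$$\mathbb E f(X^k)\le 2e^{-\alpha\gamma k}f(x^0)\qquad\text{for all }0<\gamma\le\gamma_0,\ x^0\in C_s,\ k\ge0.\tag{2}$$

The *critical sparsity level* $s^*(N,n,b)$ is the least $s_0\ge N$ such that this holds for Lebesgue-almost all $(V,y)$ whenever $s_0\le s<n$.

**Definition 3 (Generic data).** For $J\subseteq[n]$ with $|J|<N$, let $r^J$ be the projection of $y$ onto the orthogonal complement of the columns indexed by $J$. The data are *generic* if every $N$ columns of $V$ are independent and, for every such $J$:

- the vector $(V^\top r^J)|_{J^c}$ has no zero entry;
- for each batch $B$, the vector $(V^\top r^J_B)|_{J^c}$ has no zero entry;
- for distinct batches $B,B'$, the matrix with columns $(V^\top r^J_B)|_{J^c}$ and $(V^\top r^J_{B'})|_{J^c}$ has no zero $2\times2$ minor.

**Claim 1.** *Almost all data are generic.*

## 4 Results

The first subsection studies a random walk that describes SIHT on the scale of one step. The second transfers the conclusions to Algorithm 1, and the third shows that the resulting threshold cannot be lowered. The proofs are in the Appendix.

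### 4.1 Results for the thresholded walk

Let $1\le m<d$. For $u\in\mathbb R^d$, a *$u$-run* is a sequence of $m$-sparse vectors with $\xi^{t+1}\in H_m(\xi^t+u)$. It models drawing the same batch repeatedly. Let $p_1\ge p_2$ be the two largest entries of $\max(u,0)$, and set

$$\tau(u)=\max(p_1/2,\ p_2).$$

The first lemma restricts the coordinates that a run can bring into the support.

**Lemma 1.** *Let $u$ have no zero entry, and let $(\xi^t)$ be a $u$-run.*

*(a) The support is eventually a fixed set $S'$ of size $m$. Thus $\xi^t=\zeta+tu_{S'}$ for large $t$, with a fixed $\zeta$ supported in $S'$.*

*(b) Suppose that $\xi^0\le0$ has support $S$, that the numbers $\xi^0_i/u_i$, $i\in S$, differ pairwise by at least $2$, and that $u$ is negative on $S'$. Then $u_j\le-\tau(u)$ for all $j\in S'\setminus S$.*

Now let $U$ be a finite indexed family in $\mathbb R^d$ with average $\mu$. We call $U$ *regular* if neither $\mu$ nor any member has a zero entry, and no matrix formed by two members with different indices has a zero $2\times2$ minor. A nonempty set $\mathcal X$ of $m$-sparse vectors is *$U$-closed* if it meets $H_m(\xi+u)$ for all $\xi\in\mathcal X$ and $u\in U$.

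The next lemma is the source of the density one half. It says that some coordinate can be made arbitrarily large with the sign that $\mu$ prefers.

**Lemma 2.** *Let $U$ be regular and let $\mathcal X$ be $U$-closed. Assume one of the following:*

*(i) $2m>d$;*

*(ii) $m\ge2$, and $2\mu-u\in U$ for all $u\in U$;*

*(iii) $U$ has one member.*

*Then $\sup_{\xi\in\mathcal X}\max_j\mu_j\xi_j=\infty$.*

A *thresholded walk* assigns an $m$-sparse vector $\xi^\omega$ to every finite word $\omega$ over $U$, in such a way that $\xi^{\omega u}\in H_m(\xi^\omega+u)$. Let $\omega_T$ be a uniformly random word of length $T$. One favorable word is enough to give progress in expectation.

**Lemma 3.** *(a) For any finite family $U$ and any thresholded walk, $\mathbb E\langle\mu,\xi^{\omega_T}\rangle$ is bounded below uniformly in $T$. Here $m=0$ is allowed.*

*(b) If $U$ is regular and one of (i)–(iii) of Lemma 2 holds, then $\mathbb E\langle\mu,\xi^{\omega_T}\rangle\to\infty$.*

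### 4.2 Convergence results for SIHT

With a small batch, a single step can increase the expected loss. The following property takes the place of one-step descent.

**Theorem 1.** *Let $(V,y)$ be generic, and assume one of the following:*

*(i) $2s\ge n+N$, with $b$ arbitrary;*

*(ii) $b=N/2$ and $s>N$;*

*(iii) $b=N$.*

*Then there are $\ell\in\mathbb N$ and $\gamma_0>0$ such that, for every $0<\gamma\le\gamma_0$ and every $x\in C_s$, some $T=T(x,\gamma)\in\{1,\dots,\ell\}$ satisfies*

$$\mathbb E\big[f(X^T)\mid X^0=x\big]\le(1-\gamma)f(x).$$

The function values are therefore a supermartingale along a sequence of stopping times with bounded gaps. This gives the convergence theorem.

**Theorem 2.** *Under the assumptions of Theorem 1, SIHT converges at the gradient rate. For all sufficiently small $\gamma$ and all $x^0\in C_s$, the iterates converge with probability one to a point $X^*\in C_s$ with $VX^*=y$.*

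**Remark 1.** The growth condition of [5] is $\sum_i\|\nabla_Jf^{(i)}\|^2\le c\|\nabla_Jf\|^2$, and the batch requirement there is

$$b\ge N\Big/\Big(1+\frac{1-L_s\gamma}{1+L_s\gamma}\cdot\frac{N-1}{c/N-1}\Big).$$

Here $L_s$ is the restricted smoothness constant and $\gamma<1/L_s$. The value of $c$ in [5, Claim 2] is finite only if $V_{\bullet J}$ has rank $N$, which requires $s\ge N$.

Suppose that $V$ has rank $N$, and impose the condition only for $|J|=s$. At a point whose residual is a coordinate vector, it still forces $c\ge N^2$. The requirement then implies $b\ge N(1+L_s\gamma)/2$. Theorem 2 lowers this to $b\ge1$ for small steps when $2s\ge n+N$. It also identifies the limit and gives a rate.

### 4.3 Lower bounds for SIHT

In this subsection,

$$d=n-N+1,\qquad m=s-N+1.$$

Thus $2s\le n+N-2$ is equivalent to $d\ge2m+1$. Call $u\in\mathbb R^d$ *misleading* if at least $m$ of its entries are strictly smaller than $-\max(0,u_1,\dots,u_d)$. The misleading vectors form an open cone.

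**Lemma 4.** *If $\xi\le0$ and $u$ is misleading, then every element of $H_m(\xi+u)$ is nonpositive.*

We want every batch direction to be misleading while the full direction is positive. Let $A\in\mathbb R^{N\times d}$ satisfy $A^\top\mathbf 1>0$. We call $A$ *$b$-misleading* if $A^\top\mathbf 1_B$ is misleading for every batch $B$. We call it *strongly $b$-misleading* if $A^\top w$ is misleading for every nonzero $w\ge0$ with $\|w\|_0\le b$.

**Lemma 5.** *A strongly $b$-misleading matrix exists in each of these cases:*

*(a) $b=1$, $d\ge2m+1$ and $N\ge2\lceil\log_2(m+1)\rceil+1$;*

*(b) $b<N/2$ and $d\ge(2b+1)m$;*

*(c) $b\le N/8$ and $d\ge8m\lceil\log_2(2b)\rceil+16b$.*

*A $b$-misleading matrix exists in each of these cases:*

*(d) $b\notin\{N/2,N\}$ and $m\le d/4-\sqrt{dN/2}$;*

*(e) $b=N-1$, with $d$ and $N$ as in (a).*

The residual changes along a trajectory, so such a matrix is not yet a counterexample. We add $N-1$ columns whose rows form a regular simplex. These columns keep every residual positive forever.

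**Theorem 3.** *In cases (a)–(c) of Lemma 5 there is a nonempty open set of data, each with a point $x^0\in C_s$, such that for every $0<\gamma\le1$:*

1. *$f(X^k)\ge f(x^0)>0=\min_{C_s}f$ for all $k$ and all sequences of batches;*
2. *with probability one, $f(X^k)$ does not converge.*

The smallest instance is $N=3$, $n=5$, $b=1$. It can fail at $s=3$, and it converges for almost all data at $s=4$.

Case (b) shows that a guarantee valid for all $n$ and $s$ cannot allow any batch size below $N/2$. In this sense the bound in Remark 1 cannot be improved without a density assumption. By case (c), a guarantee with $b\le\min(N/8,d/32)$ requires $b$ to be exponential in $d/m$.

For the remaining batch sizes, and at constant density, we obtain a stall of exponential length.

**Theorem 4.** *In cases (d) and (e) of Lemma 5 there is a nonempty open set of data with $\min_{C_s}f=0$ and the following property. There are $x^0\in C_s$ with $f(x^0)>0$, and $\kappa_0>0$, such that for all sufficiently small $\gamma$ and all $K\ge1$,*

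$$\mathbb P\Big[\min_{k\le K}f(X^k)<f(x^0)\Big]\le4Ke^{-\kappa_0/\gamma}.$$

Taking $K=\lceil\gamma^{-2}\rceil$ and letting $\gamma\to0$ shows that (2) fails on these data. Open sets have positive measure, so Theorems 2–4 locate the critical sparsity level.

**Corollary 1.** *If $b\in\{1,N-1\}$ and $N\ge2\lceil\log_2n\rceil+1$, then*

$$\Big\lfloor\frac{n+N}2\Big\rfloor\le s^*(N,n,b)\le\Big\lceil\frac{n+N}2\Big\rceil.$$

*For every $b\notin\{N/2,N\}$,*

$$\frac n4-\sqrt{\frac{nN}2}\le s^*(N,n,b)\le\Big\lceil\frac{n+N}2\Big\rceil.$$

*Finally, $s^*(N,n,N)=N$, and $s^*(N,n,N/2)\le N+1$ for even $N$.*

**Remark 2.** The proof of part 1 of Theorem 3 allows a different step size in $(0,1]$ at every iteration. Neither decreasing steps nor reshuffling removes that failure. Some lower bound on $N$ is needed in the first part of Corollary 1, since for $N=2$ a single sample is a half batch.

## 5 Conclusion

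For overparameterized least squares, mini-batch SIHT converges linearly at every batch size once it keeps half of the redundant coordinates. This threshold is sharp both for batches of one sample and for batches that omit one sample.

Three points remain open. When $n+N$ is odd, the single value $s=(n+N-1)/2$ is undecided. For the other batch sizes outside $\{N/2,N\}$ and $n\gg N$, we locate the critical density only between $1/4$ and $1/2$. The constants in Theorems 1 and 2 depend on the data and come from a compactness argument, so we have no explicit bounds on them.

## Appendix

### A.1 Proof of Claim 1

Almost every $V$ has all its $N\times N$ minors nonzero. Fix $J$ with $|J|<N$. The entries of $r^J$ are rational functions of $(V_{\bullet J},y)$. None is identically zero, as one sees by taking $y=\mathbf 1$ and independent columns orthogonal to $\mathbf 1$. So for almost all $(V_{\bullet J},y)$, no entry of $r^J$ vanishes.

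For such a pair, the vectors $r^J_B$ are nonzero and have different supports, so any two are independent. Each quantity in the three conditions of Definition 3 is then a nonzero polynomial in the remaining columns of $V$. Fubini's theorem finishes the proof. ∎

### A.2 Proof of Lemma 1

Call $i$ *aligned* at time $t$ if $\xi^t_iu_i\ge0$. Since $\xi_i^{t+1}\in\{0,\xi_i^t+u_i\}$, an aligned coordinate stays aligned. A coordinate that is not aligned at time $t$ has never been zero, so it satisfies $\xi_i^t=\xi_i^0+tu_i$.

(a) By the last observation, all coordinates are eventually aligned. From then on $|\xi_i^t+u_i|=|\xi_i^t|+|u_i|$, so the $m$-th largest magnitude grows by at least $\min_i|u_i|$ per step. Once it exceeds $\|u\|_\infty$, the support cannot change.

(b) Assume $S'\ne S$, and let $T$ be the last time at which the support differs from $S'$. Among the indices $k\in S'$ with $\xi^T_k=0$, choose one minimizing $q:=|u_k|$. Then $\xi_k^{T+1}=-q$ and $\xi_k^{T+2}=-2q$.

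We first show $q\ge\tau(u)$. If $u_i>0$, then $i\notin S'$, so $\xi_i^{T+1}=\xi_i^{T+2}=0$. Comparing $i$ with $k$ in these two steps gives

$$|\xi_i^T+u_i|\le q,\qquad u_i\le2q.$$

The second inequality gives $p_1\le2q$. If $u_i>q$, the first shows that $i$ is not aligned at time $T$. Hence $i\in S$ and $|\xi_i^0/u_i+T+1|\le q/u_i<1$. By the separation assumption, at most one index has this property. Thus $p_2\le q$.

Now suppose that some $j\in S'\setminus S$ has $|u_j|<q$. Let $t\le T$ be the last time with $\xi^t_j=0$. The choice of $k$ gives $t<T$. Both $j$ and $k$ are aligned at all times, because $\xi^0\le0$ and $u_j,u_k<0$.

We claim that $|\xi_k^{t'}|\ge|\xi_j^{t'}|$ for all $t'\ge t$. This holds at $t'=t$. If it holds at $t'$, then $|\xi_k^{t'}+u_k|>|\xi_j^{t'}+u_j|$. Since $j$ is kept in this step, so is $k$, and the claim holds at $t'+1$. At time $T$ the claim contradicts $\xi_k^T=0\ne\xi_j^T$. ∎

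### A.3 Proof of Lemma 2

After changing signs of coordinates, $\mu>0$. Suppose that the entries of the vectors in $\mathcal X$ are bounded above. For each $u\in U$, every point of $\mathcal X$ starts a $u$-run that stays in $\mathcal X$. By Lemma 1(a), $u$ must be negative on the final support of such a run. This is already a contradiction in case (iii), where $u=\mu$.

Call $(S,u)$ *attained* if $S$ is the final support of a $u$-run in $\mathcal X$. Put

$$P(u)=\{j:u_j>0\},\qquad Q(u)=\{j:u_j\le-\tau(u)\}.$$

If $(S,u')$ is attained and $u\in U$, then there is an attained pair $(S',u)$ with

$$S'\cap P(u)=\emptyset,\qquad S'\setminus S\subseteq Q(u).\tag{3}$$

For $u=u'$, take $S'=S$. Otherwise, start a $u$-run at a late point $\xi^0=\zeta+tu'_S$ of the $u'$-run. By regularity the slopes $u'_i/u_i$ are distinct. So for large $t$ we have $\xi^0\le0$, and the numbers $\xi_i^0/u_i$, $i\in S$, differ pairwise by at least $2$. Lemma 1(b) gives (3).

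*Case (i).* Set $A_1=[d]$. As long as $A_l\ne\emptyset$, choose $u^l\in U$ with $\sum_{j\in A_l}u_j^l>0$. This is possible because $\mu>0$. Define

$$P_l=P(u^l)\cap A_l,\qquad Q_l=Q(u^l)\cap A_l,\qquad A_{l+1}=A_l\setminus(P_l\cup Q_l).$$

Each $P_l$ is nonempty. The process therefore stops after some number $L$ of rounds, and the sets $P_l,Q_l$ partition $[d]$. The largest entry of $u^l$ is at most $2\tau(u^l)$, and all the others are at most $\tau(u^l)$. Hence

$$0<\sum_{j\in A_l}u^l_j\le\tau(u^l)\big(|P_l|+1-|Q_l|\big).$$

Since the cardinalities are integers, $|Q_l|\le|P_l|$. It follows that $\sum_l|P_l|\ge d/2$.

Start from any attained pair and apply (3) in the reverse order $u^L,u^{L-1},\dots,u^1$. An index $j\in P_l$ is outside the support after $u^l$ is applied. For each $l'<l$ it belongs to $A_{l'+1}$, so it is not in $Q(u^{l'})$ and cannot return. The last support thus omits at least $d/2$ indices. It has size $m$, which contradicts $2m>d$.

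*Case (ii).* Among the finitely many attained pairs, choose $(S,u')$ maximizing $\min_{j\in S}|u'_j|$. Let $u=2\mu-u'$. Then $u_j>|u'_j|$ on $S$, so $S\subseteq P(u)$. Since $m\ge2$, also $\tau(u)>\min_{j\in S}|u'_j|$. The pair $(S',u)$ given by (3) has $S'\subseteq Q(u)$, which contradicts maximality. ∎

### A.4 Proof of Lemma 3

Change signs so that $\mu\ge0$, and let $R=\max_{u\in U}\|u\|_\infty$. Realize $\omega_T$ as the first $T$ terms of an i.i.d. uniform sequence in $U$, with partial sums $Z_t$. For $\mu_j>0$ put $D_j=\sup_{t\ge0}(-Z_{t,j})$. By Hoeffding's inequality,

$$\mathbb ED_j\le\sum_{t\ge1}tR\,e^{-t\mu_j^2/(2R^2)}<\infty.$$

(a) The entry $\xi_j^{\omega_T}$ equals either $\xi_j^\emptyset+Z_{T,j}$, or $Z_{T,j}-Z_{t,j}$ for some $t\le T$. Reversing the order of the first $T$ terms shows that its negative part has expectation at most $|\xi_j^\emptyset|+\mathbb ED_j$. Coordinates with $\mu_j=0$ do not contribute to the inner product.

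(b) If $\xi$ is $m$-sparse, at most $m$ entries of $\xi+u$ exceed $R$ in magnitude. So a coordinate with $\xi_j>2R$ is kept in the next step.

Choose $M$ with $\mathbb P[\max_jD_j\le M]\ge1/2$. The set of all $\xi^\omega$ is $U$-closed, so Lemma 2 gives $\omega$ and $j$ with $\xi_j^\omega>M+2R$. With positive probability, the random sequence begins with $\omega$ and the partial sums of the later terms never fall below $-M$ in coordinate $j$. On this event $j$ is never discarded again, and $\xi_j^{\omega_T}\to\infty$ almost surely by the law of large numbers.

By Fatou's lemma, the expected positive part of $\xi_j^{\omega_T}$ tends to infinity. The expected negative parts of all coordinates are bounded, by the proof of (a). ∎

### A.5 Proof of Theorem 1

By (1), every step satisfies

$$\|x^+-x\|\le2\gamma\|V\|\,\|r(x)\|,\qquad\|r(x^+)-r(x)\|\le2\gamma\|V\|^2\|r(x)\|.\tag{4}$$

Suppose that the theorem is false. Then there are $\gamma_k\to0$ and $x_k\in C_s$ such that, with step size $\gamma_k$,

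$$\mathbb E\big[f(X^T)\mid X^0=x_k\big]>(1-\gamma_k)f(x_k)\qquad(1\le T\le k).\tag{5}$$

A point with zero residual is fixed, so $\rho_k:=\|r(x_k)\|>0$. Let $\varepsilon_k=\gamma_k\rho_k$. Write $x_k^\omega$ for the iterate reached from $x_k$ by a word $\omega$ of batches.

*Step 1: passing to a limit.* By (4), $(x_k^\omega-x_k)/\varepsilon_k$ is bounded in $k$ for each fixed $\omega$. There are countably many words, so we may pass to a subsequence along which:

- $(x_k^\omega-x_k)/\varepsilon_k\to\Delta^\omega$ for every $\omega$;
- $r(x_k)/\rho_k\to\bar r$, a unit vector;
- every coordinate of $x_k/\varepsilon_k$ converges in $[-\infty,\infty]$.

By (4), also $r(x_k^\omega)/\rho_k\to\bar r$ for every $\omega$. Put $u^B=V^\top\bar r_B/b$. The average of these vectors is $\mu=V^\top\bar r/N$. We have

$$\frac{f(x_k^\omega)}{f(x_k)}=\Big\|\frac{r(x_k)}{\rho_k}-\gamma_kV\frac{x_k^\omega-x_k}{\varepsilon_k}\Big\|^2=1-2N\gamma_k\langle\mu,\Delta^\omega\rangle+o(\gamma_k).$$

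Averaging over the finitely many words of length $T$ and using (5) gives

$$2N\,\mathbb E\langle\mu,\Delta^{\omega_T}\rangle\le1\qquad\text{for every }T.\tag{6}$$

*Step 2: the limit is a thresholded walk.* Let $J$ be the set of coordinates in which $x_k/\varepsilon_k$ has an infinite limit. Then $|J|\le s$. Put $d=n-|J|$ and $m=s-|J|$.

Along a fixed word, the rescaled coordinates in $J$ diverge as $k\to\infty$, and the others stay bounded. For large $k$, each thresholding along that word therefore keeps $J$ and acts as $H_m$ on $J^c$. Since $H_m$ has a closed graph, the limits $\xi^\omega=\lim_k x_k^\omega|_{J^c}/\varepsilon_k$ form a thresholded walk for the family $U=(u^B|_{J^c})_B$. On $J$ the increments $u^B$ are simply added. Hence

$$\mathbb E\langle\mu,\Delta^{\omega_T}\rangle=T\|\mu_J\|^2+\mathbb E\big\langle\mu|_{J^c},\,\xi^{\omega_T}-\xi^\emptyset\big\rangle.\tag{7}$$

By (6) and Lemma 3(a), $\mu_J=0$.

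*Step 3: the family is regular.* The unit vector $\bar r$ is orthogonal to the columns indexed by $J$, so $|J|<N$. Let $\Pi$ be the projection onto the orthogonal complement of those columns. Then

$$\Pi\,\frac{r(x_k)}{\rho_k}=\frac{r^J}{\rho_k}-\gamma_k\,\Pi V\frac{(x_k)_{J^c}}{\varepsilon_k}.$$

The left side tends to $\bar r$, and the last term tends to zero. Thus $\bar r$ is a positive multiple of $r^J$. By Definition 3, $U$ is regular. Moreover $1\le m<d$.

In case (i), $2m-d=2s-n-|J|\ge N-|J|>0$. In case (ii), $m\ge2$ and $u^B+u^{[N]\setminus B}=2\mu$. In case (iii) there is only one batch. In each case Lemma 3(b) shows that (7) tends to infinity, which contradicts (6). ∎

### A.6 Proof of Theorem 2

Decrease $\gamma_0$ so that $(1+2\gamma\|V\|^2)^{2\ell}\le2(1-\gamma)$ for $\gamma\le\gamma_0$. Define $t_0=0$ and $t_{i+1}=t_i+T(X^{t_i},\gamma)$. By Theorem 1 and the strong Markov property,

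$$M_i=(1-\gamma)^{-i}f(X^{t_i})$$

is a nonnegative supermartingale for the histories up to the times $t_i$.

Fix $k$, and let $I$ satisfy $t_I\le k<t_{I+1}$. Since $t_{i+1}$ is known at time $t_i$, the index $I$ is a bounded stopping time. Also $I+1>k/\ell$. By (4),

$$f(X^k)\le(1+2\gamma\|V\|^2)^{2\ell}(1-\gamma)^IM_I\le2e^{-\gamma k/\ell}M_I.$$

Optional stopping gives (2) with $\alpha=1/\ell$.

By (2), (4) and Jensen's inequality, $\sum_k\mathbb E\|X^{k+1}-X^k\|<\infty$. So the iterates converge with probability one, and the limit lies in the closed set $C_s$. Fatou's lemma and (2) give $f(X^*)=0$. ∎

### A.7 Proof of Lemma 4

Let $p=\max(0,u_1,\dots,u_d)$. At least $m$ entries of $\xi+u$ are smaller than $-p$, and no entry exceeds $p$. So no positive entry is kept. ∎

### A.8 Proof of Lemma 5

We use four observations.

- Repeating a column preserves both properties. Replacing a row by two copies of half of it preserves the strong property. So in (a)–(c) it suffices to construct a matrix with at most $N$ rows and at most $d$ columns.
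- In the strong property we may assume $\|w\|_1=1$. These $w$ form a compact set, so both properties are open conditions on $A$.
- For the same reason, it suffices to achieve $A^\top\mathbf 1\ge0$, and then add a small positive number to every entry.
- A $b$-misleading matrix yields an $(N-b)$-misleading one. Lowering entries keeps a vector misleading, so we can lower entries of $A$ until $A^\top\mathbf 1=0$. Then $-A^\top\mathbf 1_{[N]\setminus B}=A^\top\mathbf 1_B$, and the previous observation applies to $-A$.

(a) We show by induction on $L$ that the following holds for $0\le m<2^L$. There are at most $2L+1$ vectors $\sigma^i\in\{\pm1\}^{2m+1}$, each with exactly $m$ negative entries, and weights $t_i>0$ with $\sum_it_i\sigma^i>0$. For $m=0$ take the single vector $(1)$.

For $m\ge1$, start from such a system for $m'=\lfloor m/2\rfloor$, and let $k=m-m'$. Divide its vectors into two classes of equal total weight. This requires duplicating at most one vector and sharing its weight. Append $k$ entries $+1$ and then $k$ entries $-1$ to the vectors of the first class, and the opposite signs to those of the second. The weighted sum is now positive on the old coordinates and zero on the new ones.

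Add one more vector, whose $m$ negative entries all lie among the $2m'+1\ge m$ old coordinates. With a small positive weight, it makes the whole sum positive. This completes the induction.

Finally, replace every $-1$ by $-1-\delta$ for a small $\delta>0$, and use the weighted vectors as rows. Each row is misleading, and the column sums remain positive.

(b) Take $2b+1$ rows, and $m$ copies of each column $\mathbf 1-(2b+\frac12)\mathbf 1_{\{i\}}$. The column sums equal $1/2$. For $\|w\|_1=1$, every entry of $A^\top w$ is at most $1$. Some $w_i$ is at least $1/b$, and the corresponding $m$ entries are smaller than $-1$.

(c) Let $D=\lceil\log_2(4b)\rceil$, so that $4b\le2^D<8b$, and take $2^D$ rows. For a dyadic interval $I$ of rows, put $\lambda(I)=|I|/2^D$. For each $I$ with $\lambda(I)\le1/4$, include $\lceil8m\lambda(I)\rceil$ copies of the column $\mathbf 1-\mathbf 1_I/\lambda(I)$. The column sums are zero, and the number of columns is at most

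$$\sum_{l=2}^D(8m+2^l)\le8m\lceil\log_2(2b)\rceil+16b.$$

Let $w\ge0$ have $\|w\|_1=1$ and $\|w\|_0\le b$, and write $w(I)=\sum_{i\in I}w_i$. All entries of $A^\top w$ are at most $1$. Call $I$ *heavy* if $w(I)>2\lambda(I)$. A heavy interval has $\lambda(I)\le1/4$, and its columns give entries smaller than $-1$.

The maximal heavy intervals are disjoint. Each satisfies $w(I)\le4\lambda(I)$, because its parent is not heavy. An index outside their union has $w_i\le2^{1-D}$, so these indices carry total mass at most $2^{1-D}b\le1/2$. Therefore $\sum\lambda(I)\ge1/8$ over the maximal heavy intervals. They supply at least $m$ entries smaller than $-1$.

(d) By the fourth observation we may assume $b<N/2$. Let $\nu=\lceil N/(2b)\rceil-1\ge1$. Choose independent uniform $\nu$-element sets $F_1,\dots,F_d\subseteq[N]$, and take the columns $\mathbf 1-\frac N\nu\mathbf 1_{F_j}$. Their sums are zero.

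For a batch $B$, the $j$-th entry of $A^\top\mathbf 1_B$ is at most $b$. Since $N/\nu>2b$, it is smaller than $-b$ whenever $F_j$ meets $B$. Moreover,

$$\mathbb P[F_j\cap B=\emptyset]\le\Big(1-\frac bN\Big)^\nu\le\Big(1-\frac1{2\nu+2}\Big)^\nu\le\frac34.$$

The last step is an equality for $\nu=1$, and follows from $e^{-1/3}<3/4$ for $\nu\ge2$. By Hoeffding's inequality, the probability that fewer than $d/4-\sqrt{dN/2}$ of the sets meet $B$ is at most $e^{-N}$. There are at most $2^N$ batches, so some choice of the sets works for all of them.

(e) Apply the fourth observation to (a). ∎

### A.9 The data for Theorems 3 and 4

Write $V=[W\ \ G]$ with $W\in\mathbb R^{N\times(N-1)}$ and $G\in\mathbb R^{N\times d}$. When $W$ has full column rank, there is a unique decomposition $y=Wz^0+h$ with $W^\top h=0$, and it depends continuously on the data. We take $x^0=(z^0,0)$.

Let $A$ be given by Lemma 5. Start from the data in which the columns of $W$ are an orthonormal basis of $\mathbf 1^\perp$, and

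$$G=\epsilon A,\qquad h=\mathbf 1,\qquad z^0=60N\mathbf 1,$$

with $\epsilon>0$ small. On an open neighborhood of these data, the singular values of $W$ and the entries of $h$ lie in $(\frac12,2)$, and

$$z^0>59N\mathbf 1,\qquad G^\top h>0,\qquad\|G\|<\frac1{200Nm},\qquad\Big\|WW^\top-I+\frac{\mathbf 1\mathbf 1^\top}N\Big\|<\frac1{4N}.\tag{8}$$

Shrink the neighborhood so that $G$ is strongly $b$-misleading in cases (a)–(c), and $G^\top h_B$ is misleading for every batch in cases (d) and (e).

Since $G^\top h>0$, the columns of $W$ and any one column of $G$ span $\mathbb R^N$. Thus $\min_{C_s}f=0$. For $x=(z^0+a,\xi)$ we have $r(x)=h-Wa-G\xi$, so

$$\|r(x)\|^2=\|h\|^2-2\langle G^\top h,\xi\rangle+\|Wa+G\xi\|^2.$$

It follows that

$$f(x)>f(x^0)>0\qquad\text{whenever }\xi\le0\text{ and }x\ne x^0.\tag{9}$$

### A.10 Proof of Theorem 3

Write $X^k=(z^0+a^k,\xi^k)$, $r^k=r(X^k)$, $w^k=r^k_{B^k}$ and $\eta=\gamma/b\le1$.

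*Part 1.* We prove by induction that

$$r^k>0,\qquad-\mathbf 1\le\xi^k\le0,\qquad\|\xi^k\|_0\le m,\tag{10}$$

and that every step has the form

$$a^{k+1}=a^k+\eta W^\top w^k,\qquad\xi^{k+1}\in H_m(\xi^k+\eta G^\top w^k).\tag{11}$$

At time $0$, (10) holds because $r^0=h$ and $\xi^0=0$. Assume (10) up to time $k$, and (11) for the earlier steps. For $t\le k$ we have $\|G\xi^t\|\le1$, and so

$$\tfrac12\|r^t\|_1\le\langle h,r^t\rangle=\|h\|^2-\langle h,G\xi^t\rangle\le6N.$$

Thus $\|r^t\|_1\le12N$. Since $Wa^t\perp h$, we get $\|Wa^t\|\le\|r^t+G\xi^t\|\le13N$. Hence $\|a^t\|\le26N$ and $\|a^k+\eta W^\top w^k\|\le50N$.

Before thresholding, the first $N-1$ entries therefore exceed $9N$. The other entries have magnitude at most $1+12N\|G\|<2$. This proves (11) for step $k$, and Lemma 4 gives $\xi^{k+1}\le0$.

Next we bound $\xi^{k+1}$ from below. If $\xi_j^{k+1}\ne0$, let $t\le k$ be the last time with $\xi^t_j=0$, and put $v=\eta(w^t+\dots+w^k)\ge0$. By (11),

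$$\xi_j^{k+1}=(G^\top v)_j,\qquad W^\top v=a^{k+1}-a^t.$$

Write $v=\beta h+v'$ with $v'$ in the range of $W$. Then $\beta=\langle h,v\rangle/\|h\|^2\ge0$ and $\|v'\|\le2\|W^\top v\|\le152N$. Since $G^\top h>0$, we obtain $\xi_j^{k+1}\ge-152N\|G\|\ge-1$.

Finally,

$$r^{k+1}=r^k-\eta WW^\top w^k-G(\xi^{k+1}-\xi^k).$$

By (1), the last term has norm at most $2\eta\|G\|^2\|w^k\|\le\eta\|w^k\|_1/(4N)$. Together with (8), this gives

$$r_i^{k+1}=r_i^k-\eta w_i^k+\eta\,\theta_i^k\,\|w^k\|_1,\qquad\frac1{2N}\le\theta_i^k\le\frac3{2N}.\tag{12}$$

As $\eta\le1$, we have $r^{k+1}>0$. The induction is complete, and part 1 follows from (9).

*Part 2.* At all times $2\|r^k\|_1\ge\langle h,r^k\rangle\ge\|h\|^2\ge N/4$. So $\|r^k\|_1\ge N/8$, and some batch $B$ has $1/8\le\|r_B^k\|_1\le12N$.

Suppose that this batch is drawn repeatedly. By (12) and $b<N/2$, each draw multiplies $\|r_B\|_1$ by a factor in $[\frac1{2N},1-\frac\eta4]$. After a number of draws bounded in terms of $N$ and $\eta$, the vector $w=r_B$ therefore satisfies $\frac1{64N}\le\|w\|_1\le\frac1{32}$. By (12), one more draw gives

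$$\|r^+\|^2-\|r\|^2\ge2\langle r,r^+-r\rangle\ge2\eta\|w\|_1\Big(\frac{\|r\|_1}{2N}-\|w\|_1\Big)\ge\frac\eta{1024N}.$$

Given any past, such a jump occurs within a fixed number of steps with probability bounded away from zero. By the conditional Borel–Cantelli lemma, it occurs infinitely often with probability one. Hence $f(X^k)$ has no limit. ∎

### A.11 Proof of Theorem 4

Choose $\delta\in(0,1)$ so that $G^\top r(x)_B$ is misleading for every batch whenever $\|x-x^0\|\le\delta$. Put

$$\Phi(x)=\|x-x^0\|^2,\qquad\mathcal D=\{x=(z,\xi):\ \xi\le0,\ \Phi(x)\le\delta^2\}.$$

The directions $g_B(x)=V^\top r(x)_B/b$ are bounded on the compact set $\mathcal D$. For small $\gamma$, a step from $x\in\mathcal D$ keeps the first $N-1$ coordinates, by (8). It then gives $\xi^+\le0$, by Lemma 4. Thresholding only zeroes coordinates in which $x^0$ vanishes, so

$$\Phi(x^+)\le\Phi(x)+\gamma Y,\qquad Y=2\langle x-x^0,g_B(x)\rangle+\gamma\|g_B(x)\|^2.$$

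There is a constant $C$ with $|Y|\le C$ on $\mathcal D$ for all $\gamma\le1$. Since $\mathbb Eg_B=-\nabla f$ and $f$ is convex,

$$\mathbb EY\le-2\big(f(x)-f(x^0)\big)+O(\gamma)$$

uniformly on $\mathcal D$. By (9) and compactness, there is $\kappa\in(0,C]$ such that $\mathbb EY\le-\kappa$ for all small $\gamma$ and all $x\in\mathcal D$ with $\Phi(x)\ge\delta^2/2$.

Let $\lambda=\kappa/C^2$, so that $|\lambda Y|\le1$. At those points, the inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\mathbb Ee^{\lambda Y}\le1$. Set $\Psi=e^{\lambda\Phi/\gamma}$ and $\kappa_0=\lambda\delta^2/2$. At the other points of $\mathcal D$ we have $\Psi(x^+)\le e^{1+\kappa_0/\gamma}$. Hence, on all of $\mathcal D$,

$$\mathbb E\Psi(x^+)\le\Psi(x)+e^{1+\kappa_0/\gamma}.$$

Let $\sigma$ be the first exit time from $\mathcal D$. At that time $\xi\le0$ still holds, so $\Phi(X^\sigma)>\delta^2$. Therefore

$$e^{2\kappa_0/\gamma}\,\mathbb P[\sigma\le K]\le\mathbb E\Psi(X^{\min(\sigma,K)})\le1+Ke^{1+\kappa_0/\gamma}.$$

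This gives $\mathbb P[\sigma\le K]\le4Ke^{-\kappa_0/\gamma}$. Before time $\sigma$ we have $f(X^k)\ge f(x^0)$, by (9). ∎

### A.12 Proof of Corollary 1

All upper bounds follow from Claim 1 and Theorem 2.

For the first lower bound, let $s=\lfloor(n+N)/2\rfloor-1$. If $s<N$, there is nothing to prove. Otherwise $d\ge2m+1$ and $m+1\le n$, so case (a) or (e) of Lemma 5 applies. By Theorem 3 or 4, (2) fails on an open set of data.

For the second lower bound, Theorem 4 excludes every integer $m$ with $1\le m\le d/4-\sqrt{dN/2}$. Together with $s^*\ge N$, this gives

$$s^*>N-1+\frac d4-\sqrt{\frac{dN}2}\ge\frac n4-\sqrt{\frac{nN}2}.\qquad∎$$
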